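# A Short Complexity Analysis of Successive Convex Relaxation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the subset of a compact convex set in $R^n$ defined by finitely or infinitely many quadratic inequalities. Kojima and Takeda bounded the number of iterations after which three conceptual successive convex relaxation methods approximate the convex hull of $F$ with accuracy $\epsilon$. We give a short, self-contained proof of their bounds, constants included. We keep their assumptions: $F$ has positive diameter, the Lipschitz constant and the relevant nonconvexity or nonlinearity measure of the constraints are finite, and $\epsilon$ is below an explicit threshold. One induction handles all three methods. It also lowers the bounds from $O(\epsilon^{-3}\ln(1/\epsilon))$ to $O(\epsilon^{-1}\ln(1/\epsilon))$ for the spherical model, and from $O(\epsilon^{-4}\ln(1/\epsilon))$ to $O(\epsilon^{-2}\ln(1/\epsilon))$ for the two rank-2 models.

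**Keywords:** Iteration Complexity, Successive Convex Relaxation, Quadratic Constraints, SDP Relaxation, Lift-and-Project.

## 1 Introduction.

Kojima and Tunçel [4] extended the lift-and-project procedure of Lovász and Schrijver [7] from 0-1 programs to the problem

$$\text{maximize } c^Tx \ \text{ subject to } x\in F=\{x\in C_0: p(x)\le 0\ (\forall p\in\mathcal P_F)\}.$$

Here $C_0\subset R^n$ is nonempty, compact and convex, and $\mathcal P_F$ is a possibly infinite family of quadratic functions. An iteration adds to $\mathcal P_F$ a family $\mathcal P_k$ of quadratic functions that are nonpositive on the current convex set $C_k$. The next set $C_{k+1}$ is the semidefinite programming (SDP) relaxation or the semi-infinite linear programming (SILP) relaxation of the enlarged system.

Kojima and Takeda [3] estimated how many iterations guarantee that

$$C_k\subset \text{c.hull}(F(\epsilon)),\quad\text{where } F(\epsilon)=\{x\in C_0:p(x)\le\epsilon\ (\forall p\in\mathcal P_F)\} \tag{1}$$

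and c.hull denotes the convex hull. They obtained polynomial bounds for the Spherical-SDP, Rank-2-SDP and Rank-2-SILP Models, which we recall in Section 2.2. These bounds are Theorem 3.3, Theorem 4.4 and the variant in Section 5(B) of [3]; all such numbers refer to the July 1999 report. Tunçel and Xu [8] extended that analysis to the discretized methods of [5], with bounds within a factor of four of the original ones. We know of no other proof of the bounds.

The argument in [3] has three substantial ingredients:

- a dual description of the two relaxations, quoted from [4];
- an auxiliary notion of accuracy based on intersections of balls, and a geometric lemma comparing it with (1);
- for the rank-2 models, trigonometric combinations of valid inequalities that cancel a given Hessian entry by entry, with Taylor estimates of the resulting errors.

The proof below needs none of them. It works directly with the matrix variable of the relaxation and rests on one observation. If a function $\|x\|^2+(\text{affine function})$ is nonpositive on $C_k$, then it is negative by a fixed margin on $C_{k+1}\setminus F(\epsilon/2)$. Lemma 2.1 turns any such margin into an iteration bound. In the spherical model the margin comes from a single constraint of the relaxation (Section 3). In the rank-2 models it comes from the parallelogram law (Section 4). Beyond linear algebra, we use only basic facts on convex hulls and separation. Under the assumptions of [3], this gives the sharper Theorems 3.1 and 4.2. The original statements are recovered as Corollaries 3.2 and 4.3.

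Several ideas come from earlier work. Testing the iterates against balls goes back to [3, 4, 5], and the intermediate tolerance $\epsilon/2$ is taken from [3]. Lemma 4.1 adapts the description of the Lovász–Schrijver operator by the columns of the lifted matrix [7]; see also Section 2 of [1]. Controlling the repeated peeling of a convex set by the midpoint gap of a convex function is a standard device in the study of dentability; see [2]. A related geometric decay of support functions appears in Lemma 4.9 of [6]. No result of these papers is used in our proofs.

## 2 Preliminaries.

Sections 2.1 and 2.2 fix the setting. Section 2.3 contains the argument shared by all three models.

### 2.1 Notation and Symbols.

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices, with $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$, and let $e_1,\dots,e_n$ be the coordinate vectors. For a nonempty bounded set $C$, put $\alpha(d,C)=\sup\{d^Tx:x\in C\}$.

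We write a quadratic function as $p(x)=\gamma_p+2q_p^Tx+x^TQ_px$ with $Q_p\in\mathcal S^n$. We call $p$ *valid* for $C$ if $p\le 0$ on $C$, and *monic* if $Q_p=I$. As in [3], the data are measured by

$$
\begin{aligned}
D&=\operatorname{diam}(C_0),\\
\nu_{\rm lip}&=\sup\{|p(x)-p(y)|/\|x-y\| : p\in\mathcal P_F,\ x,y\in C_0,\ x\ne y\},\\
\nu_{\rm nc}&=\inf\{t\ge 0: Q_p+tI\succeq O\ (\forall p\in\mathcal P_F)\} &&\text{(nonconvexity)},\\
\nu_{\rm nl}&=\sup\Big\{\sum_{i,j}|(Q_p)_{ij}|:p\in\mathcal P_F\Big\} &&\text{(nonlinearity)}.
\end{aligned}
$$

Throughout the paper we make the assumptions common to the theorems of [3]:

$$\operatorname{diam}(F)>0,\qquad \nu_{\rm lip}<\infty,\qquad 0<\epsilon\le \nu_{\rm lip}D/2. \tag{2}$$

We abbreviate

$$\lambda=\frac{\nu_{\rm lip}D}{\epsilon},\qquad \Lambda=\ln\frac{8\,\nu_{\rm lip}D^2}{\epsilon\operatorname{diam}(F)}.$$

By (2) we have $\lambda\ge2$, and therefore

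$$\ln(4\lambda)\le\lambda^2,\qquad \Lambda\ge\ln(8\lambda)>1. \tag{3}$$

The number $\Lambda$ and the inequalities (3) serve only to compare our bounds with those of [3].

### 2.2 SSDP and SSILP Relaxation Methods.

Given a family $\mathcal P_k$ of quadratic functions valid for $C_k$, the successive SILP (SSILP) method defines $C_{k+1}$ as the set of $x\in C_0$ for which some $X\in\mathcal S^n$ satisfies

$$\gamma_p+2q_p^Tx+Q_p\bullet X\le0\quad(\forall p\in\mathcal P_F\cup\mathcal P_k).$$

The successive SDP (SSDP) method also requires $\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq O$. In both methods $C_{k+1}$ is a projection of a convex set, so it is convex. The three models are as follows.

- The *Spherical-SDP Model* is the SSDP method in which $\mathcal P_k$ consists of all functions $\|x-\xi\|^2-\rho^2$, with $\xi\in R^n$ and $\rho>0$, that are valid for $C_k$.
- The *Rank-2-SDP* and *Rank-2-SILP Models* are the SSDP and SSILP methods in which $\mathcal P_k$ consists of the functions

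$$-\big(\alpha(e,C_0)-e^Tx\big)\big(\alpha(d,C_k)-d^Tx\big),\qquad e\in\{\pm e_1,\dots,\pm e_n\},\ \|d\|=1. \tag{4}$$

Substitute $Y=X-xx^T$. Then a point $x\in C_0$ belongs to $C_{k+1}$ if and only if some $Y\in\mathcal S^n$ satisfies

$$p(x)+Q_p\bullet Y\le0\quad(\forall p\in\mathcal P_F\cup\mathcal P_k), \tag{5}$$

together with $Y\succeq O$ in the SSDP method (by the Schur complement). We call such a $Y$ a *witness* for $x\in C_{k+1}$. The choice $Y=O$ shows inductively that $F\subset C_k$ for every $k$.

A point outside $F(\epsilon/2)$ needs a large witness. Indeed, some $p\in\mathcal P_F$ then satisfies $\epsilon/2<p(x)\le-Q_p\bullet Y$. Hence, provided the constant involved is finite,

$$\epsilon/2<\nu_{\rm nl}\max_{i,j}|Y_{ij}|\qquad\text{in both methods}, \tag{6}$$

$$\epsilon/2<\nu_{\rm nc}\operatorname{tr}Y\qquad\text{in the SSDP method}. \tag{7}$$

For (7) we used $(Q_p+\nu_{\rm nc}I)\bullet Y\ge0$, which holds because both matrices are positive semidefinite.

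### 2.3 From a Margin to an Iteration Bound.

**Lemma 2.1.** *Assume (2), and let $N\ge0$. Suppose that, for every $k\ge0$ and every monic $g$ valid for $C_k$,*

$$N\,g(x)\le-2D^2\qquad(\forall x\in C_{k+1}\setminus F(\epsilon/2)). \tag{8}$$

*Then $C_k\subset\text{c.hull}(F(\epsilon))$ for every $k\ge\max\{1,\ N\ln(4\lambda)\}$.*

*Proof:* If $N=0$, then (8) forces $C_{k+1}\subset F(\epsilon/2)$ for all $k\ge0$. So let $N>0$. The set $\text{c.hull}(F(\epsilon))$ is compact and convex. By separation, it suffices to show that $\alpha(c,C_k)\le\alpha(c,F(\epsilon))$ for every $c\in R^n$ and $k\ge N\ln(4\lambda)$.

Let $y$ maximize $c^Tx$ over $F(\epsilon/2)$, let $z$ maximize it over $C_0$, and put $\ell(x)=c^T(x-y)$. If $\ell(z)=0$, then $y\in F(\epsilon)$ is a maximizer over $C_0\supset C_k$, and we are done. Otherwise, rescale $c$ so that $\ell(z)=1$.

(i) Let $w(x)=2-\|x-y\|^2/D^2$, so that $1\le w\le2$ on $C_0$. We claim that

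$$\ell\le \exp(-k/N)\,w\quad\text{on } C_k\qquad(k=0,1,2,\dots). \tag{9}$$

For $k=0$ this follows from $\ell\le1\le w$. Assume (9) for $k$, and take $x\in C_{k+1}$. If $x\in F(\epsilon/2)$, then $\ell(x)\le0$, which is enough. If not, apply (8) to the monic function $g=D^2(\exp(k/N)\,\ell-w)$, which is valid for $C_k$ by (9). This gives

$$\exp(k/N)\,\ell(x)\le w(x)-\frac2N\le\Big(1-\frac1N\Big)w(x)\le \exp(-1/N)\,w(x),$$

and the induction is complete.

(ii) The point $v=y+(z-y)/(2\lambda)$ lies on the segment $[y,z]\subset C_0$. Every $p\in\mathcal P_F$ satisfies $p(v)\le\epsilon/2+\nu_{\rm lip}D/(2\lambda)=\epsilon$, so $v\in F(\epsilon)$. If $k\ge N\ln(4\lambda)$ and $x\in C_k$, then (9) yields

$$\ell(x)\le2\exp(-k/N)\le\frac1{2\lambda}=\ell(v).$$

Thus $\alpha(c,C_k)\le c^Tv\le\alpha(c,F(\epsilon))$. ∎

## 3 The Spherical-SDP Model.

In this model the functions $g$ of Lemma 2.1 are themselves members of $\mathcal P_k$.

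**Theorem 3.1.** *Assume (2) and $\nu_{\rm nc}<\infty$. In the Spherical-SDP Model, $C_k\subset\text{c.hull}(F(\epsilon))$ whenever*

$$k\ge\max\left\{1,\ \frac{4\,\nu_{\rm nc}D^2}{\epsilon}\,\ln\frac{4\,\nu_{\rm lip}D}{\epsilon}\right\}.$$

*Proof:* We check (8) with $N=4\nu_{\rm nc}D^2/\epsilon$. A monic $g$ valid for $C_k$ has the form $\|x-\xi\|^2-r$. Here $r>0$, because $C_k\supset F$ contains two distinct points. Hence $g\in\mathcal P_k$. If $Y$ is a witness for $x\in C_{k+1}\setminus F(\epsilon/2)$, then (5) gives $g(x)\le-\operatorname{tr}Y$. By (7),

$$N g(x)\le-\frac{4D^2}{\epsilon}\,\nu_{\rm nc}\operatorname{tr}Y\le-2D^2.$$

Lemma 2.1 now applies. ∎

**Corollary 3.2.** (Theorem 3.3 of [3]) *In the setting of Theorem 3.1, $C_k\subset\text{c.hull}(F(\epsilon))$ for all $k\ge k^*$, where*

$$k^*=\begin{cases}1&\text{if } \nu_{\rm lip}^2\,\nu_{\rm nc}D^4\le\epsilon^3/32,\\[1ex] \left\lceil\dfrac{64\,\nu_{\rm lip}^2\,\nu_{\rm nc}D^4}{\epsilon^3}\,\Lambda\right\rceil&\text{otherwise.}\end{cases}$$

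*Proof:* With $N$ as above, the first case means $N\lambda^2\le1/8$, and in the second case $k^*=\lceil16N\lambda^2\Lambda\rceil$. In both cases (3) gives $k^*\ge\max\{1,N\lambda^2\}\ge\max\{1,N\ln(4\lambda)\}$. ∎

## 4 The Rank-2 Models.

We first show that each column of a witness for $x$ gives a segment centered at $x$ in the closure of $C_k$. The margin (8) then follows by evaluating $g$ at the two endpoints.

### 4.1 The Columns of a Witness.

**Lemma 4.1.** *Assume (2). In either rank-2 model, let $Y$ be a witness for $x\in C_{k+1}$. Then the points $x\pm Ye_j/D$ $(j=1,\dots,n)$ lie in the closure of $C_k$.*

*Proof:* Fix a unit vector $d$ and put $b=\alpha(d,C_k)-d^Tx$. For $e\in\{\pm e_1,\dots,\pm e_n\}$ put $a(e)=\alpha(e,C_0)-e^Tx$, which lies in $[0,D]$ because $x\in C_0$. The function (4) has value $-a(e)b$ at $x$, and its matrix is $-(ed^T+de^T)/2$. So (5) reads

$$-d^TYe\le a(e)\,b.$$

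Adding these $2n$ inequalities gives $0\le b\sum_e a(e)$. The sum $\sum_e a(e)$ equals the sum of the coordinate widths of $C_0$, which is positive. Hence $b\ge0$, and so $-d^TYe\le Db$. Equivalently,

$$d^T(x-Ye/D)\le\alpha(d,C_k).$$

Since $d$ is arbitrary and $C_k$ is convex, the lemma follows by separation. ∎

### 4.2 Complexity Analysis.

**Theorem 4.2.** *Let $\nu=\nu_{\rm nl}$ in either rank-2 model, or let $\nu=n\,\nu_{\rm nc}$ in the Rank-2-SDP Model. Assume (2) and $\nu<\infty$. Then $C_k\subset\text{c.hull}(F(\epsilon))$ whenever*

$$k\ge\max\left\{1,\ \frac{8\,\nu^2D^4}{\epsilon^2}\,\ln\frac{4\,\nu_{\rm lip}D}{\epsilon}\right\}.$$

*Proof:* We check (8) with $N=8\nu^2D^4/\epsilon^2$. Let $Y$ be a witness for $x\in C_{k+1}\setminus F(\epsilon/2)$. Choose a longest column $Ye_j$ and put $h=Ye_j/D$. Every entry of $Y$ has absolute value at most $D\|h\|$, and in particular $\operatorname{tr}Y\le nD\|h\|$. Thus (6) or (7), according to the choice of $\nu$, gives $\nu D\|h\|>\epsilon/2$.

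Let $g$ be monic and valid for $C_k$. By Lemma 4.1 and continuity, $g(x\pm h)\le0$. The parallelogram law gives

$$g(x)=\frac{g(x+h)+g(x-h)}2-\|h\|^2\le-\|h\|^2.$$

Therefore $Ng(x)\le-8D^2(\nu D\|h\|/\epsilon)^2\le-2D^2$, and Lemma 2.1 applies. ∎

**Corollary 4.3.** (Theorem 4.4 of [3] for $\nu=\nu_{\rm nl}$; Section 5(B) of [3] for $\nu=n\,\nu_{\rm nc}$) *In the setting of Theorem 4.2, $C_k\subset\text{c.hull}(F(\epsilon))$ for all $k\ge k^*$, where*

$$k^*=\begin{cases}1&\text{if } \nu\le\dfrac{\pi\,\epsilon^2}{256\,\nu_{\rm lip}D^3},\\[2ex] \left\lceil\left(\dfrac{32\,\nu_{\rm lip}\,\nu\,D^3}{\epsilon^2}\right)^2\Lambda\right\rceil&\text{otherwise.}\end{cases}$$

*Proof:* With $N$ as above, the first case means $N\lambda^2\le8(\pi/256)^2<1$, and in the second case $k^*=\lceil128N\lambda^2\Lambda\rceil$. Again (3) gives $k^*\ge\max\{1,N\lambda^2\}\ge\max\{1,N\ln(4\lambda)\}$. ∎

## 5 Concluding Discussions.

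The following remarks are not needed for the proofs above.

(A) The improvement in the exponents has a geometric explanation. The balls in [3] have fixed centers, at distances up to order $\lambda D$ from $C_0$, and their radii shrink. Their size costs a factor $\lambda^2$. Inequality (9) also describes a ball, but its center moves with $k$, while its intersection with the hyperplane $\ell=0$ stays fixed. On $C_0$ these balls flatten onto the half-space $\ell\le0$ at a geometric rate, so $\lambda$ enters only through a logarithm.

(B) Avoiding the auxiliary notion of accuracy also avoids a gap in the report version of [3]. (We have not compared the journal version.) Corollary 2.5 of the report takes $\Xi$ to be a ball of radius $2\nu_{\rm lip}D^2/\epsilon$ centered in $C_0$. It asserts that the balls centered in $\Xi$ that contain $F(\epsilon/2)$ have their intersection inside $\text{c.hull}(F(\epsilon))$. This can fail even at points of $C_0$.

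Let $C_0$ be the triangle with vertices $(\pm1,0)$ and $u=(0,1/100)$, let $\mathcal P_F=\{1-x_1^2\}$, and let $\epsilon=1/2$. Then $D=\nu_{\rm lip}=2$, and we may take $\Xi=\{\xi:\|\xi\|\le32\}$. A ball with center $\xi\in\Xi$ that contains $(\pm1,0)$ has squared radius at least $\|\xi\|^2+1$, whereas $\|u-\xi\|^2\le\|\xi\|^2+0.6401$. So every such ball contains $u$. But $u$ is an extreme point of $C_0$ outside $F(\epsilon)$, and hence $u\notin\text{c.hull}(F(\epsilon))$.

The cause is that the proof of Lemma 2.4 in the report translates points of $F(\epsilon/2)$ in a common direction, which may take them out of $C_0$. Step (ii) of our Lemma 2.1 moves toward a point of $C_0$ instead. Corollaries 3.2 and 4.3 show that the main theorems of [3] are correct as stated.

(C) The exponent of $1/\epsilon$ in Theorem 3.1 cannot be lowered in a bound that depends only on the quantities appearing there. For $0<\epsilon\le1$, take $n=1$, $C_0=[-2,1]$ and

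$$\mathcal P_F=\{2\epsilon-(x-a)^2:0\le a\le1\}.$$

Then $D=3$, $\nu_{\rm lip}=6$, $\nu_{\rm nc}=1$, $F=[-2,-\sqrt{2\epsilon}\,]$ and $F(\epsilon)=[-2,-\sqrt\epsilon\,]$.

Suppose that $u\in C_k$ and $x=u-\epsilon\ge0$, and put $Y=(x+2)(u-x)\ge2\epsilon$. Then (5) holds for $p\in\mathcal P_F$, because $p(x)\le2\epsilon$ and $Q_p=-1$. It also holds for $p\in\mathcal P_k$, because $t\mapsto p(t)+(t+2)(u-t)$ is affine and is nonpositive at $t=-2$ and $t=u$. Hence $x\in C_{k+1}$. By induction, $1-k\epsilon\in C_k$ for all $k\le1/\epsilon$, so (1) requires more than $1/\epsilon$ iterations. We do not know whether the exponent 2 in Theorem 4.2 is best possible.
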